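# A Short Proof of the Finite-Delay Conditions for Exponential-Backoff WLANs with Multipacket Reception

Claude

*Autonomous unpublished manuscript*

***Abstract -*** Zhang, Liew, and Chen determined when a packet in an unsaturated WLAN with exponential backoff has finite mean delay and finite delay jitter. Their model has Poisson arrivals, a constant collision probability $p_c$, independent time slots, a backoff factor $r>1$, and no limit on retries or window size. Their proof combines the delay transform of a vacation queue with closed forms for three moments of the medium-access delay. We give a short, self-contained proof for the same model that needs neither ingredient. The queueing step is a single level-crossing identity. Dropping a term from it gives necessity, and applying Minkowski's inequality to it gives sufficiency. The argument shows, for every real $k\ge1$, that the $k$th moment of packet delay is finite if and only if the server utilization is below one and $p_c<1/r^{k+1}$. Mean delay and delay jitter are the cases $k=1$ and $k=2$.

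# I. INTRODUCTION

## A. Motivation and Summary of Contribution

A station in a wireless local area network (WLAN) may deliver all of its packets and still have infinite mean delay. The cause is exponential backoff (EB). A long run of collisions is rare, but it produces a very large contention window, and all packets behind the head-of-line (HOL) packet must then wait. Zhang, Liew, and Chen [1, Theorem 2] located the thresholds in a tagged-station model that covers slotted ALOHA and IEEE 802.11, with or without multipacket reception (MPR). Let $\tilde\rho$ be the arrival rate times the mean service time. Mean delay is finite exactly when $\tilde\rho<1$ and $p_c<1/r^2$, and delay jitter is finite exactly when $\tilde\rho<1$ and $p_c<1/r^3$.

The conditions are simple, but their derivation is long. It computes the first three moments of the service time, the third of which fills an appendix. It then invokes the Pollaczek–Khinchin transform and the decomposition theorem for vacation queues, and differentiates the resulting transform twice. This paper shows that the conditions can be reached without these steps. Working throughout in the model of [1], we make the following contributions.

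- We prove the theorem of [1] from three short lemmas. The service time is comparable to the last contention window (Lemma 1). Vacations add at most one slot to any packet's delay (Lemma 2). In equilibrium, each waiting-time level is crossed upward and downward with equal probability (Lemma 3). No queueing theorem is quoted. Apart from basic properties of integrals and weak limits, we use only the strong law of large numbers and the inequalities of Jensen and Minkowski.

- The same proof covers every real moment order $k\ge1$, including the boundary $p_c=1/r^{k+1}$, and gives explicit upper and lower bounds (Theorem 2).

- For completeness, we also prove the other theorem of [1], which excludes operating points beyond the saturation transmission probability (Theorem 1). The calculation in [1] is carried out for slotted ALOHA with single-packet reception. Ours is one identity, valid for all slot lengths and MPR capabilities. The proof of Theorem 2 does not depend on it.

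## B. Related Work

The assumption of a constant collision probability was made standard by Bianchi [4]. Under it, conditions for finite moments of the medium-access delay were found by Yang and Yum [5] for binary EB, and by Sakurai and Vu [6] for 802.11. Cho and Jiang [7, Theorem 2] treated fractional moments of the total backoff count of a packet. Lemma 1 is a version of these results, and its lower bound uses the same conditioning and convexity step as [7].

Queueing delay is considered in [1], in its journal version [2], and in the companion paper [3] on ALOHA. The journal version shortens the service-time calculation by keeping only leading terms. All three papers pass from service time to packet delay through the transform of the vacation queue.

The shortest alternative we know is to combine [7] with two general theorems. One is the vacation decomposition [8]. The other is the theorem of Kiefer and Wolfowitz [9] that, in a stable queue, a finite $k$th moment of waiting time corresponds to a finite $(k+1)$th moment of service time. That route leaves the queueing work inside the two theorems. Here the first is replaced by a two-case induction. The part of the second that is needed follows in a few lines from Lemma 3, with no transforms, ladder heights, or induction on the moment order.

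The tools themselves are classical. The waiting-time recursion is Lindley's [10], and pathwise comparison of queues with and without vacations appears in Doshi [11]. Lemma 3 is the known integral equation for the $M/G/1$ waiting time, which underlies the formula of Beneš [12]. We derive it by the level-crossing idea of Brill and Posner [13]. Minkowski's inequality is used as in the theory of random affine recursions [14]. Our contribution is the short and complete route that these tools provide to the theorem of [1].

Section II sets out the model. Section III proves the delay conditions, and Section IV discusses the scope of the argument. Theorem 1 is proved in Appendix A.

# II. SYSTEM MODEL

## A. System Setup

There are $N$ stations, and up to $M\ge1$ simultaneous transmissions can be decoded. We follow one tagged station. Its packets arrive in a Poisson stream of rate $\lambda>0$, join an unlimited buffer, and are served in order of arrival.

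Each transmission collides with probability $p_c\in[0,1)$, independently of everything else, and there is no retry limit. The number $R$ of transmissions of a packet therefore satisfies

$$\Pr\{R=j\}=(1-p_c)\,p_c^{\,j-1},\qquad j\ge1. \tag{1}$$

Before its $i$th transmission, the packet counts down $B_i$ slots. Here $B_i$ is uniform on $\{0,\dots,w_i-1\}$, with

$$w_i=r^{i-1}W_0,\qquad r>1,\quad W_0\ge1 .$$

If $w_i$ is not an integer, we round it at random to a neighboring integer so as to preserve its mean. The only properties of $B_i$ that we use are

$$0\le B_i\le w_i,\qquad \mathrm E[B_i]=(w_i-1)/2. \tag{2}$$

## B. Length of Time Slots

Idle, collision, and success slots have positive lengths $T_{idle}$, $T_{coll}$, and $T_{succ}$. Let $a$ be the smallest of the three and $b$ the largest. Slotted ALOHA, basic access, and RTS/CTS access differ only in these three numbers.

Slots in which the tagged station is silent have independent lengths with a common distribution. We write $L$ for such a length. The service time of a packet, denoted by $X_{ne}$ in [1], is

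$$X=\sum_{i=1}^{R}\sum_{j=1}^{B_i}L_{i,j}+(R-1)T_{coll}+T_{succ}, \tag{3}$$

where $R$, the $B_i$, and the copies $L_{i,j}$ of $L$ are independent. Service times of different packets are i.i.d. and independent of the arrivals. We put $\tilde\rho=\lambda\mathrm E[X]$, which may be infinite.

A packet that finds the station occupied starts its backoff when its predecessor departs. A packet that finds the station empty starts its backoff at the end of the current slot. The slots that pass while the station is empty are the vacations of [1].

## C. Throughput and Operating Point

Suppose that each station transmits in a slot with probability $\tau\in(0,1)$, independently of the others. Let $J$ be the number of other stations that transmit, which is binomial with parameters $N-1$ and $\tau$. Then $p_c=p_c(\tau)=\Pr\{J\ge M\}$. The length $L$ equals $T_{idle}$ if $J=0$, $T_{succ}$ if $1\le J\le M$, and $T_{coll}$ otherwise.

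Write $\ell=\mathrm E[L]$ and $T=p_cT_{coll}+(1-p_c)T_{succ}$. These are the mean slot lengths when the tagged station is silent and when it transmits. Its throughput, in packets per second, matches its arrival rate when

$$\lambda=\frac{\tau(1-p_c)}{(1-\tau)\ell+\tau T}. \tag{4}$$

This is the balance equation [1, (12)], written for one station. The saturation transmission probability $\tau_s$ is the root of $\tau=F(p_c(\tau))$, where

$$F(p)=\frac{2(1-rp)}{W_0(1-p)+1-rp}\quad\text{for }p<1/r,\qquad F(p)=0\quad\text{otherwise}. \tag{5}$$

***Theorem 1:*** In the model above, let $\tau\in(0,1)$ satisfy (4). Then $\tilde\rho<1$ if and only if $\tau<\tau_s$. If $\tau>\tau_s$, packet delay tends to infinity in probability, so $\tau$ is not a steady-state operating point.

The proof uses Lemmas 1 and 2 below and is deferred to Appendix A.

# III. DELAY PERFORMANCE

Start with an empty station, and let $D_n$ be the time from the arrival of packet $n$ to its delivery. The steady-state delay $D$ is the limit in distribution of $D_n$, with the value $\infty$ allowed. We need not assume that this limit exists. Subsequential limits on $[0,\infty]$ always exist, and everything below holds for each of them.

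Delay jitter is $\mathrm{VAR}[D]$, taken to be infinite when $\mathrm E[D]=\infty$. It is thus finite exactly when $\mathrm E[D^2]$ is finite. We write $x^+=\max(x,0)$ and $\|Y\|_k=(\mathrm E[Y^k])^{1/k}$ for $Y\ge0$.

## A. Medium-access delay

The last contention window alone decides which moments of $X$ are finite.

**Lemma 1:** For real $m\ge1$, $\mathrm E[X^m]<\infty$ if and only if $p_c<1/r^m$.

Proof: The service time consists of $\sum_{i\le R}(B_i+1)$ slots, each of length between $a$ and $b$. By (2), $X\le 2bRw_R$ and $\mathrm E[X\mid R]\ge aw_R/2$. Applying Jensen's inequality conditionally on $R$, we obtain

$$(a/2)^m\,\mathrm E[w_R^m]\;\le\;\mathrm E[X^m]\;\le\;(2b)^m\,\mathrm E[R^mw_R^m].$$

By (1), the outer terms are positive multiples of $\sum_{j\ge1}(p_cr^m)^{j-1}$ and $\sum_{j\ge1}j^m(p_cr^m)^{j-1}$. Each series converges exactly when $p_cr^m<1$. ∎

## B. Removing the vacations

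Let $X_n$ be the service time of packet $n$, and let $A_n$ be the time between arrivals $n$ and $n+1$. Define

$$S_j=\sum_{i=1}^{j}(X_i-A_i),\qquad S_0=0,\qquad U=\sup_{j\ge0}S_j\in[0,\infty].$$

From now on, $X$ and $A$ denote a service time and an interarrival time that are independent of each other and of $U$. Separating the first step of the walk from the rest shows that

$$U\ \overset{d}{=}\ (U+X-A)^+. \tag{6}$$

If $\tilde\rho<1$, the strong law gives $S_j\to-\infty$, so $U$ is finite almost surely.

**Lemma 2:** In the usual stochastic order, $U+X\le_{st}D\le_{st}U+X+b$.

Proof: Let $V_n$ be the time from the arrival of packet $n$ to the start of its backoff, so that $D_n=V_n+X_n$. Put $U_1=0$ and $U_{n+1}=(U_n+X_n-A_n)^+$. We claim that

$$U_n\le V_n\le U_n+b .$$

This holds for $n=1$. Assume that it holds for $n$.

- If $A_n\le D_n$, then $V_{n+1}=(V_n+X_n-A_n)^+$, which lies between $U_{n+1}$ and $U_{n+1}+b$.
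- If $A_n>D_n$, then $U_{n+1}=0$. Packet $n+1$ finds the station empty and waits only for the current slot to end, so $0\le V_{n+1}\le b$.

The claim follows, and hence $U_n+X_n\le D_n\le U_n+X_n+b$.

Unrolling the recursion gives $U_n=\max_{0\le j<n}(S_{n-1}-S_j)$. Reversing the order of the i.i.d. steps shows that $U_n$ is distributed as $\max_{0\le j<n}S_j$, which increases to $U$. Since $X_n$ is independent of $U_n$, the sum $U_n+X_n$ converges in distribution to $U+X$. Stochastic order is preserved under such limits. ∎

## C. A level-crossing identity

**Lemma 3:** Suppose that $U$ is finite almost surely. For every measurable $g\ge0$ that vanishes on $(-\infty,0]$,

$$\mathrm E[g(U)]=\lambda\,\mathrm E\!\int_0^X g(U+s)\,ds. \tag{7}$$

Proof: Put $Z=U+X$. For $t\ge0$, (6) gives $\Pr\{Z-A>t\}=\Pr\{U>t\}$. Subtracting each side from $\Pr\{Z>t\}$ yields

$$\Pr\{Z-A\le t<Z\}=\Pr\{U\le t<U+X\}.$$

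Multiply by $g(t)$ and integrate over $t\ge0$. All integrands are nonnegative, so

$$\mathrm E\!\int_0^A g(Z-s)\,ds=\mathrm E\!\int_0^X g(U+s)\,ds .$$

Since $A$ is exponential and independent of $Z$, the left side equals

$$\int_0^\infty e^{-\lambda s}\,\mathrm E[g(Z-s)]\,ds=\frac1\lambda\,\mathrm E[g(Z-A)].$$

By (6), this is $\mathrm E[g(U)]/\lambda$. ∎

## D. Mean packet delay, delay jitter, and higher moments

For real $k\ge1$, define

$$\mu_k=\lambda\,\mathrm E\!\int_0^X s^k\,ds=\frac{\lambda\,\mathrm E[X^{k+1}]}{k+1}.$$

By Lemma 1, $\mu_k$ is finite exactly when $p_c<1/r^{k+1}$.

***Theorem 2:*** In the model of Sections II-A and II-B, for every real $k\ge1$,

$$\mathrm E[D^k]<\infty\quad\Longleftrightarrow\quad\tilde\rho<1\ \text{ and }\ p_c<1/r^{k+1}.$$

When these conditions hold,

$$\mu_k^{1/k}\;\le\;\|D\|_k\;\le\;b+\|X\|_k+\frac{\mu_k^{1/k}}{1-\tilde\rho^{1/k}}. \tag{8}$$

In particular, the conditions for finite mean delay are $\tilde\rho<1$ and $p_c<1/r^2$, and those for finite delay jitter are $\tilde\rho<1$ and $p_c<1/r^3$.

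Proof: *Necessity.* Let $\mathrm E[D^k]<\infty$. By Lemma 2, $U$ and $X$ have finite means. Since $A$ is unbounded and independent of $U+X$, the variable $U+X-A$ is negative with positive probability. Taking means in (6) therefore gives

$$\mathrm E[U]>\mathrm E[U]+\mathrm E[X]-1/\lambda,$$

that is, $\tilde\rho<1$. Next take $g(t)=(t^+)^k$ in (7), and drop $U$ from the integrand:

$$\mathrm E[D^k]\ \ge\ \mathrm E[U^k]\ =\ \lambda\,\mathrm E\!\int_0^X(U+s)^k\,ds\ \ge\ \mu_k .$$

Thus $\mu_k<\infty$, so $p_c<1/r^{k+1}$. This also proves the lower bound in (8).

*Sufficiency.* Let $\tilde\rho<1$ and $p_c<1/r^{k+1}$. Then $U$ is finite almost surely, and $\mu_k$ and $\|X\|_k$ are finite. Fix $c>0$, put $\hat U=\min(U,c)$, and take $g(t)=\min(t^+,c)^k$ in (7). Since $g(U+s)\le(\hat U+s)^k$,

$$\begin{aligned}
\|\hat U\|_k&\le\Big(\lambda\,\mathrm E\!\int_0^X(\hat U+s)^k\,ds\Big)^{1/k}\\
&\le\Big(\lambda\,\mathrm E\!\int_0^X\hat U^k\,ds\Big)^{1/k}+\Big(\lambda\,\mathrm E\!\int_0^X s^k\,ds\Big)^{1/k}\\
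&=\tilde\rho^{1/k}\,\|\hat U\|_k+\mu_k^{1/k}.
\end{aligned}$$

The second line is Minkowski's inequality for the integral $\lambda\,\mathrm E\int_0^X(\cdot)\,ds$. The third uses the independence of $U$ and $X$. As $\|\hat U\|_k\le c$ is finite, we may rearrange and then let $c\to\infty$. Monotone convergence gives

$$\|U\|_k\le\frac{\mu_k^{1/k}}{1-\tilde\rho^{1/k}}.$$

Finally, $\|D\|_k\le\|U\|_k+\|X\|_k+b$ by Lemma 2. This is the upper bound in (8), and it is finite. ∎

***Remark 1:*** For $k=1$, the upper bound in (8) exceeds $\mathrm E[D]$ by at most one slot. Indeed, (7) with $g(t)=t^+$ reads $\mathrm E[U]=\tilde\rho\,\mathrm E[U]+\mu_1$. Under the conditions of the theorem, Lemma 2 then gives

$$0\le\mathrm E[D]-\mathrm E[X]-\frac{\lambda\mathrm E[X^2]}{2(1-\tilde\rho)}\le b.$$

In [1, (38)], this difference is identified as the mean residual slot length.

***Remark 2:*** It is observed in [1] that the condition $\tilde\rho<1$ becomes redundant for large $N$. A sufficient size can be given explicitly. If $p_c<1/r^2$, then by (2),

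$$\mathrm E[X]\le b\sum_{i\ge1}p_c^{\,i-1}w_i=\frac{bW_0}{1-rp_c}<\frac{bW_0r}{r-1}.$$

Write $\Lambda=N\lambda$ for the total offered load. Whenever $N\ge\Lambda bW_0r/(r-1)$, the single condition $p_c<1/r^{k+1}$ is therefore necessary and sufficient for $\mathrm E[D^k]<\infty$.

# IV. CONCLUSIONS AND DISCUSSIONS

We have proved the finite-delay conditions of [1], and their extension to all real orders $k\ge1$, without computing a transform or a higher moment of the service time. The proof also explains the exponent $k+1$. A service of length $X$ holds up about $\lambda X$ arrivals, each for a time of order $X$, and $\mu_k$ measures this effect. Identity (7) shows that the $k$th moment of the waiting time is at least $\mu_k$, and that further queueing enlarges it by at most the factor $(1-\tilde\rho^{1/k})^{-k}$.

Like the results of [1], ours concern the tagged-station model with constant $p_c$. They make no assertion about the fully coupled $N$-station system. We have also not rederived the exact delay transform of [1], which the finiteness conditions do not require.

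The source paper closes by asking about other arrival processes. Lemmas 1 and 2 hold unchanged for i.i.d. interarrival times with finite mean $1/\lambda$. For such arrivals with $\tilde\rho<1$, the theorem of Kiefer and Wolfowitz [9] states that $\mathrm E[U^k]<\infty$ if and only if $\mathrm E[X^{k+1}]<\infty$. The threshold is therefore again $p_c<1/r^{k+1}$. This extension, unlike Theorems 1 and 2, rests on a quoted queueing theorem. Correlated arrivals are not covered.

# APPENDIX A. PROOF OF THEOREM 1

For $p<1/r$, (5) can be written as

$$\frac1{F(p)}=\frac12+\frac{W_0(1-p)}{2(1-rp)}.$$

The right side increases with $p$ and tends to infinity as $p\to1/r$. Hence $F$ is continuous and nonincreasing, with $F(0)\le1$. Since $p_c(\tau)$ is continuous and nondecreasing, $\tau-F(p_c(\tau))$ is continuous and strictly increasing. It is negative at $0$ and nonnegative at $1$. Its root $\tau_s$ is therefore unique, and $\tau-F(p_c(\tau))$ has the sign of $\tau-\tau_s$.

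Case (i) $p_c\ge1/r$: Here $F(p_c)=0$, so $\tau>\tau_s$. Also $\tilde\rho=\infty$ by Lemma 1.

Case (ii) $p_c<1/r$: By (1) and (2), the mean number of countdown slots of a packet is

$$\sum_{i\ge1}p_c^{\,i-1}\,\frac{w_i-1}{2}=\frac{1/F(p_c)-1}{1-p_c}.$$

The transmissions of the packet take mean time $T/(1-p_c)$. Thus

$$\mathrm E[X]=\frac{(1/F(p_c)-1)\,\ell+T}{1-p_c}.$$

Multiplying by (4) and subtracting one gives

$$\tilde\rho-1=\frac{\ell}{(1-\tau)\ell+\tau T}\cdot\frac{\tau-F(p_c)}{F(p_c)}.$$

In both cases, $\tilde\rho-1$ has the sign of $\tau-\tau_s$, which proves the first assertion. If $\tau>\tau_s$, then $\tilde\rho>1$, and the strong law gives $U=\infty$ almost surely. By Lemma 2, every subsequential limit $D$ is infinite almost surely, so $D_n\to\infty$ in probability. ∎
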